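\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\def\bbC{\mathbb{C}}\def\bbF{\mathbb{F}}\def\bbG{\mathbb{G}}\def\bbK{\mathbb{K}}
\def\bbM{\mathbb{M}}\def\bbO{\mathbb{O}}\def\bbR{\mathbb{R}}\def\bbW{\mathbb{W}}
\def\scrH{\mathscr{H}}\def\scrR{\mathscr{R}}
\def\cB{\mathcal{B}}\def\cE{\mathcal{E}}\def\cG{\mathcal{G}}\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}\def\cR{\mathcal{R}}\def\cU{\mathcal{U}}\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\what{\widehat}
\def\F{{\rm F}}\def\HH{{\rm H}}\def\T{{\rm T}}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
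\allowdisplaybreaks

\title{Linear Convergence of the NPDo Approach for Tensor Block-Diagonalization: Generic Tensors and Large Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating NPDo iteration of Li, Wang, and Yang computes a principal block-diagonalization of an $m$-mode tensor by successive polar decompositions. Their convergence theorem needs a full-rank condition at an accumulation point to conclude stationarity, and needs that point to be isolated to conclude convergence. We remove both hypotheses for almost every real or complex tensor with $m\ge3$, provided that all diagonal blocks are large in the sense of an explicit inequality. The unmodified iteration then converges R-linearly to a stationary point from every initial point, whichever polar factors are taken. Its KKT residual exceeds $\epsilon$ in only $O(\log(1/\epsilon))$ iterations, uniformly over initial points. From almost every initial point the limit is a local maximizer (in the real case, provided that no factor is square). For a fixed number of $b\times\cdots\times b$ blocks in an $n\times\cdots\times n$ tensor, the inequality amounts to $b\ge(1+o(1))(mn)^{1/(m-1)}$. For complex tensors and $b$ divisible by $m$, this threshold is asymptotically sharp for the convergence of all runs.
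\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Block-diagonalization compresses a tensor into a few smaller tensors that live on mutually orthogonal subspaces. With one block it is the Tucker decomposition, and with scalar blocks it is the tensor SVD of Chen and Saad \cite{chsa}. This paper studies the convergence of the iteration proposed for general blocks by Li, Wang, and Yang \cite{lwy}.

Let $\bbF$ be $\bbC$ or $\bbR$, and let $B\in\bbF^{n_1\times\cdots\times n_m}$, where $m\ge3$ throughout. Fix positive integers $k_{\ell s}$ for $1\le\ell\le m$ and $1\le s\le t$, with $k_\ell:=\sum_sk_{\ell s}\le n_\ell$. Put
$$
\St(k,n)=\{X\in\bbF^{n\times k}:X^{\HH}X=I_k\},\qquad
\bbM=\St(k_1,n_1)\times\cdots\times\St(k_m,n_m).
$$
For $P=(P_1,\ldots,P_m)\in\bbM$, write $P_\ell=[P_{\ell1},\ldots,P_{\ell t}]$, where $P_{\ell s}$ has $k_{\ell s}$ columns. The {\em principal tensor block-diagonalization\/} ({\sc ptbd}) problem is
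\begin{equation}\label{eq:ptbd}
\max_{P\in\bbM}\Big\{f(P):=\sum_{s=1}^t
\big\|B\times_1P_{1s}^{\HH}\cdots\times_mP_{ms}^{\HH}\big\|_{\F}^2\Big\},
\end{equation}
where $\times_\ell$ is multiplication along the $\ell$th mode.

Let $\scrH_\ell(P)$ be one half of the Euclidean gradient of $f$ with respect to $P_\ell$. The alternating NPDo (nonlinear polar decomposition with orthonormal polar factor dependency) approach replaces $P_\ell$ by an orthonormal polar factor of $\scrH_\ell(P)$, for $\ell=1,\ldots,m$ in turn. According to \cite[Theorem~4.1]{lwy}, the objective never decreases, and an accumulation point $P_*$ is stationary if
\begin{equation}\label{eq:rank}
\rank(\scrH_\ell(P_*))=k_\ell
\end{equation}
for $1\le\ell\le m-1$. The whole sequence converges if \eqref{eq:rank} also holds for $\ell=m$ and $P_*$ is an isolated accumulation point. The quantitative part of that theorem is the summability of squared angles and residuals, weighted by smallest singular values. Both hypotheses concern a point that is unknown in advance, and the weights might tend to $0$.

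{\bf Contributions.}
For almost every $B$, we replace these hypotheses by a condition on the sizes alone:
\begin{equation}\label{eq:large}
K_s:=\prod_{\ell=1}^mk_{\ell s}\;>\;\sum_{\ell=1}^mk_{\ell s}\big[n_\ell+(m+3)k_\ell\big]
\quad\mbox{for $1\le s\le t$}.
\end{equation}
When $k_\ell\ll n_\ell$, it says roughly that each diagonal block has more entries than its $m$ factor matrices together. Under \eqref{eq:large}, Theorem~\ref{thm:main} shows the following for almost every $B$.
\begin{enumerate}[(i)]
\item Every run converges R-linearly to a stationary point that satisfies \eqref{eq:rank} for all $\ell$.
\item Steps and KKT residuals are summable, with no weights and no squares, and only $O(\log(1/\epsilon))$ of them exceed $\epsilon$. Both bounds are uniform over all runs.
\item From almost every initial point the limit is a local maximizer, provided that $\bbF=\bbC$ or $k_\ell<n_\ell$ for all $\ell$.
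\end{enumerate}
If all $n_\ell=n$ and all $k_{\ell s}=b$, then \eqref{eq:large} reads $b^{m-1}>m[n+(m+3)tb]$. It holds, for instance, for $(m,n,t,b)=(4,100,2,10)$, and for the full block-diagonalization ($n=tb$) of a 3-mode tensor when $b>21t$.

Condition \eqref{eq:large} excludes scalar blocks and the small blocks used in the experiments of \cite{lwy}. Some such condition is necessary for (i). If $\bbF=\bbC$, $m$ divides $b$, and $b^{m-1}\le m(n-tb)$, then every tensor has a divergent run whose accumulation points violate \eqref{eq:rank} (Theorem~\ref{thm:sharp}). For arbitrary block sizes and almost every $B$, we obtain a conditional result: \eqref{eq:rank} for all $\ell$ at one accumulation point implies R-linear convergence (Theorem~\ref{thm:any}).

Section~\ref{sec:traces} treats the update of one factor. Section~\ref{sec:ptbd} contains the results on generic tensors, including the dimension count on which the paper rests. Section~\ref{sec:cvg} proves the convergence theorems and compares them with earlier work, and section~\ref{sec:concl} concludes.

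{\bf Notation.}
We write $N=n_1\cdots n_m$ and $\beta=\dim_{\bbR}\bbF$. The column space of $X$ is $\cR(X)$, and $\sym(X)=(X+X^{\HH})/2$. The Frobenius norm of a tuple is that of all its entries together. For $\xi\in\bbF^{n_\ell}$ and $y\in\bigotimes_{i\ne\ell}\bbF^{n_i}$, $\xi\otimes_\ell y$ is the tensor product with $\xi$ placed in mode $\ell$, and likewise for subspaces. Dimensions of subspaces are taken over $\bbF$. ``Almost every'' refers to Lebesgue measure, or to Riemannian volume on a manifold.

Subspaces are identified with their orthogonal projectors, so that sets of subspaces can be called semialgebraic. We use the following standard facts on semialgebraic sets and maps \cite{bcr}. Maps do not increase dimension. A set that maps into a $p$-dimensional set with fibers of dimension at most $q$ has dimension at most $p+q$. A subset of a manifold with empty interior has smaller dimension, and hence measure zero. The complement in a Euclidean space of a closed set of real codimension at least $2$ is connected.

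\section{Sum of Coupled Traces}\label{sec:traces}
With all factors but one fixed, $f$ takes the form
$$
\phi(X)=\sum_{s=1}^t\tr\big(X_s^{\HH}C_sC_s^{\HH}X_s\big),\qquad X=[X_1,\ldots,X_t]\in\St(r,n),
$$
where $X_s\in\bbF^{n\times r_s}$ and $C_s\in\bbF^{n\times p_s}$. Let $\scrH(X)=[C_1C_1^{\HH}X_1,\ldots,C_tC_t^{\HH}X_t]$. A self-consistent-field (SCF) step computes a polar decomposition
\begin{equation}\label{eq:scf}
\scrH(X)=\what X\Lambda,\qquad \what X\in\St(r,n),\quad\Lambda\succeq0,
\end{equation}
and moves to $\what X$. If $\scrH(X)$ has rank $r$, then $\what X=\scrH(X)[\scrH(X)^{\HH}\scrH(X)]^{-1/2}$ is unique and is real analytic in $X$ and the $C_s$.

The first lemma is the exact form of a familiar ascent estimate (compare \cite{huye,lizh,yang}). We will need both of its terms.

\begin{lemma}\label{lm:gain}
Let \eqref{eq:scf} hold, and let $\Delta=\what X-X$ be partitioned like $X$. Then
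\begin{equation}\label{eq:gain}
\phi(\what X)-\phi(X)=\sum_{s=1}^t\|\Delta_s^{\HH}C_s\|_{\F}^2+\|\Delta\Lambda^{1/2}\|_{\F}^2.
\end{equation}
In particular, if $\phi(\what X)=\phi(X)$, then $\scrH(X)=X\Lambda$ and $\Delta_s^{\HH}C_s=0$ for all $s$.
\end{lemma}

\begin{proof}
Expanding the squares gives $\phi(\what X)-\phi(X)=\sum_s\|\Delta_s^{\HH}C_s\|_{\F}^2+2\Re\tr(\Delta^{\HH}\what X\Lambda)$. Now use $\Delta^{\HH}\what X+\what X^{\HH}\Delta=\Delta^{\HH}\Delta$.
\end{proof}

The second lemma serves only for the result on local maximizers.

\begin{lemma}\label{lm:diffeo}
Suppose that $p_s>n$ for all $s$, and that $\bbF=\bbC$ or $r<n$. Fix $X\in\St(r,n)$. For almost every $(C_1,\ldots,C_t)$, the matrix $\scrH(X)$ has rank $r$, and the SCF step, as a map on $\St(r,n)$, has a nonsingular differential at $X$.
\end{lemma}

\begin{proof}
We first show that the closed set of $(C_1,\ldots,C_t)$ with $\rank(\scrH(X))<r$ has real codimension at least $2$. Write $C_s=X_sT_s+C_s'$ with $X_s^{\HH}C_s'=0$. The $s$th block of $\scrH(X)$ is $X_sT_sT_s^{\HH}+C_s'T_s^{\HH}$. The matrices $T_s$ of deficient row rank have real codimension $\beta(p_s-r_s+1)\ge2$, so we may fix $T_1,\ldots,T_t$ of full row rank.

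Let $\scrH(X)z=0$ with $z\ne0$. Since $T_sT_s^{\HH}\succ0$, at least two blocks $z_s$ of $z$ are nonzero. For such a $z$, the linear map $(C_s')\mapsto\sum_sC_s'T_s^{\HH}z_s$ has range $\sum_{z_s\ne0}\cR(X_s)^\perp=\bbF^n$. Thus $\scrH(X)z=0$ imposes $n$ independent affine conditions on $(C_s')$, while $z$ has $r-1$ parameters up to scaling. The real codimension is at least $\beta(n-r+1)\ge2$, as claimed.

The set where $\scrH(X)$ has full rank is therefore open, connected, and of full measure. On it, the Gram determinant of the differential, in a fixed basis of the tangent space at $X$, is real analytic. It is nonzero when all $C_sC_s^{\HH}=I_n$, because the SCF step is then the identity map. Hence it is nonzero almost everywhere.
\end{proof}

\section{Principal Tensor Block Diagonalization}\label{sec:ptbd}
\subsection{The Alternating SCF Iteration}
Let $C_{\ell s}(P)\in\bbF^{n_\ell\times(K_s/k_{\ell s})}$ be the $\ell$th unfolding of the tensor obtained by multiplying $B$ by $P_{is}^{\HH}$ in every mode $i\ne\ell$. Its entries are the coordinates of the orthogonal projection of $B$ onto
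\begin{equation}\label{eq:Y}
\bbF^{n_\ell}\otimes_\ell\cY_{\ell s}(P),\quad\mbox{where}\quad
\cY_{\ell s}(P)=\bigotimes_{i\ne\ell}\cR(P_{is}).
\end{equation}
The $\ell$th unfolding of the $s$th diagonal block is $T_{\ell s}(P)=P_{\ell s}^{\HH}C_{\ell s}(P)$. Omitting the argument $P$, we have
$$
\scrH_\ell=[C_{\ell1}T_{\ell1}^{\HH},\ldots,C_{\ell t}T_{\ell t}^{\HH}],\qquad
\scrR_\ell:=\scrH_\ell-P_\ell\sym(P_\ell^{\HH}\scrH_\ell).
$$
The {\em KKT residual\/} $\scrR=(\scrR_1,\ldots,\scrR_m)$ is one half of the Riemannian gradient of $f$ on $\bbM$, and
\begin{equation}\label{eq:res-min}
\|\scrR_\ell\|_{\F}=\min_{S=S^{\HH}}\|\scrH_\ell-P_\ell S\|_{\F}.
\end{equation}
So $P$ is a KKT point if and only if $\scrH_\ell(P)=P_\ell\Lambda_\ell$ with Hermitian multipliers $\Lambda_\ell$ for all $\ell$.

For a pair $(P,\what P)\in\bbM\times\bbM$, put
$$
P^{[\ell]}=(\what P_1,\ldots,\what P_{\ell-1},P_\ell,\ldots,P_m).
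$$
We call the pair a {\em sweep\/} if $\what P_\ell$ is an orthonormal polar factor of $\scrH_\ell(P^{[\ell]})$ for every $\ell$. This is a closed condition, so the sweeps form a compact set. The {\em gain\/} $f(\what P)-f(P)$ of a sweep is nonnegative by Lemma~\ref{lm:gain}. A {\em run\/} of Algorithm~\ref{alg} is any sequence in which every $(P^{(j)},P^{(j+1)})$ is a sweep.

\begin{algorithm}[t]
\caption{The alternating NPDo iteration \cite[Algorithm~3.1]{lwy}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $B$, the block sizes $k_{\ell s}$, and $P^{(0)}\in\bbM$.
\FOR{$j=0,1,\ldots$}
\FOR{$\ell=1,\ldots,m$}
\STATE let $P_\ell^{(j+1)}$ be any orthonormal polar factor of
$\scrH_\ell(P_1^{(j+1)},\ldots,P_{\ell-1}^{(j+1)},P_\ell^{(j)},\ldots,P_m^{(j)})$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

A change of bases $P_\ell\mapsto P_\ell Q_\ell$, with $Q_\ell$ unitary and block-diagonal, preserves $f$ and multiplies $\scrH_\ell$ and $\scrR_\ell$ by $Q_\ell$ from the right. It thus carries sweeps to sweeps. Let $[P]=(\cR(P_{\ell s}))_{\ell,s}$. These tuples of subspaces form a product $\bbG$ of flag manifolds, of real dimension $\beta d$, where
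\begin{equation}\label{eq:d}
d=\sum_{\ell=1}^m\Big[k_\ell(n_\ell-k_\ell)+\sum_{s'<s}k_{\ell s'}k_{\ell s}\Big].
\end{equation}
The map $P\mapsto[P]$ is a submersion. We also regard $f$ as a function on $\bbG$, and then $P$ is a KKT point exactly when $[P]$ is a critical point.

We call $P$ {\em concise\/} if every $T_{\ell s}(P)$ has full row rank. We call a KKT point $P$ {\em regular\/} if all $\Lambda_\ell\succ0$ and the Hessian of $f$ on $\bbG$ is nonsingular at $[P]$.

\subsection{KKT Points of a Generic Tensor}
The next lemma holds for all block sizes. Its statement on the Hessian adapts to blocks the generic nondegeneracy that Hu and Ye \cite{huye} proved for scalar blocks.

\begin{lemma}\label{lm:generic}
For almost every $B$, at every concise KKT point $P$ the multipliers $\Lambda_1,\ldots,\Lambda_m$ and the Hessian of $f$ at $[P]$ are nonsingular.
\end{lemma}

\begin{proof}
Let $P$ be concise for $B$. The space $\cR(P_{\ell s})^\perp\otimes_\ell\cY_{\ell s}$ is orthogonal to $\bbF^{n_{\ell'}}\otimes_{\ell'}\cY_{\ell's'}$ whenever $(\ell',s')\ne(\ell,s)$. For $s'=s$ this is seen in mode $\ell$. For $s'\ne s$ it is seen in a mode other than $\ell$ and $\ell'$, which exists because $m\ge3$.

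By perturbing $B$ we can therefore add to each $C_{\ell s}$, independently, any $E_{\ell s}$ with $P_{\ell s}^{\HH}E_{\ell s}=0$. This leaves every $T_{\ell s}$ unchanged and adds $E_{\ell s}T_{\ell s}^{\HH}$ to the $s$th block of $\scrH_\ell$. By conciseness, this increment can be any matrix with columns orthogonal to $\cR(P_{\ell s})$.

Every tangent vector to $\bbG$ at $[P]$ is represented by a tangent vector $\dot P$ to $\bbM$ with all $P_{\ell s}^{\HH}\dot P_{\ell s}=0$. Choosing the increments $\dot P_{\ell s}$ changes the derivative of $f$ along $\dot P$ by $2\|\dot P\|_{\F}^2$. Hence the map that sends $B$ to the differential of $f$ at $[P]$ is a submersion at $B$. It follows that
$$
\bbK=\{(B,[P]):\mbox{$P$ is a concise KKT point for $B$}\}
$$
is a semialgebraic manifold of real dimension $\beta N$. The differential of the projection $(B,[P])\mapsto B$ on $\bbK$ has as its kernel the kernel of the Hessian. Sard's theorem now gives the claim on the Hessian.

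Next let $(B,[P])\in\bbK$, and let $\what B$ be the orthogonal projection of $B$ onto $\bigoplus_s\bigotimes_\ell\cR(P_{\ell s})$. For real $\tau>-1$, replacing $B$ by $B+\tau\what B$ turns $C_{\ell s}$ into $C_{\ell s}+\tau P_{\ell s}T_{\ell s}$ and $T_{\ell s}$ into $(1+\tau)T_{\ell s}$. Thus $(B+\tau\what B,[P])\in\bbK$, with multipliers
$$
(1+\tau)(\Lambda_\ell+\tau D_\ell),\qquad
D_\ell=\diag(T_{\ell1}T_{\ell1}^{\HH},\ldots,T_{\ell t}T_{\ell t}^{\HH})\succ0.
$$
These are nonsingular for all small $\tau\ne0$. The part of $\bbK$ where some multiplier is singular has, then, empty interior in $\bbK$. Its dimension is less than $\beta N$, and so is that of its projection.
\end{proof}

\subsection{Sweeps Without Gain}
Lemma~\ref{lm:generic} cannot yet be applied to an accumulation point $P$ of a run. We know only that $P$ starts a sweep with zero gain. If a polar factor is not unique, such a sweep may move. The $m$ equations $\scrR_\ell=0$ then hold at different points $P^{[\ell]}$, and $P$ need not be a KKT point.

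The following lemma rules this out. The idea is that a move in mode $\ell$ brings about $n_\ell$ free parameters for each direction in which block $s$ moves, whereas the first term in \eqref{eq:gain} imposes $K_s/k_{\ell s}$ equations on that direction.

\begin{lemma}\label{lm:key}
Assume \eqref{eq:large}. For almost every $B$ the following holds. If $(P,\what P)\in\bbM\times\bbM$ satisfies $\what P_m=P_m$ and, for all $\ell$ and $s$,
\begin{subequations}\label{eq:stall}
\begin{align}
\scrR_\ell(P^{[\ell]})&=0,\label{eq:stall-1}\\
(\what P_{\ell s}-P_{\ell s})^{\HH}C_{\ell s}(P^{[\ell]})&=0,\label{eq:stall-2}
\end{align}
\end{subequations}
then $\what P=P$ and $P$ is concise.
\end{lemma}

\begin{proof}
In this proof $C_{\ell s}$, $T_{\ell s}$, $\cY_{\ell s}$, $\scrH_\ell$, and $\scrR_\ell$ are evaluated at $P^{[\ell]}$.

{\em Step 1: subspaces attached to a solution.}
Let $\cP_{\ell s}=\cR(P_{\ell s})$, $\what\cP_{\ell s}=\cR(\what P_{\ell s})$, and
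\begin{align*}
\cU_{\ell s}&=\cP_{\ell s}+\what\cP_{\ell s},&
\cN_{\ell s}&=\{u\in\cU_{\ell s}:B\perp u\otimes_\ell\cY_{\ell s}\},\\
\cY^0_{\ell s}&=\bigotimes_{i\ne\ell}(\cP_{is}\cap\what\cP_{is})\subseteq\cY_{\ell s},&
\cG_{\ell s}&=\{u\in\cP_{\ell s}:B\perp u\otimes_\ell\cY^0_{\ell s}\}.
\end{align*}
Define the integers
$$
e_{\ell s}=\dim\cU_{\ell s}-k_{\ell s},\quad
a_{\ell s}=\dim(\cN_{\ell s}\cap\cP_{\ell s}),\quad
\kappa_{\ell s}=\dim\cN_{\ell s},\quad
\delta_{\ell s}=\dim\cG_{\ell s}.
$$
The condition $B\perp u\otimes_\ell\cY_{\ell s}$ means $u^{\HH}C_{\ell s}=0$. By \eqref{eq:stall-2}, $\cN_{\ell s}$ contains $\cR(\what P_{\ell s}-P_{\ell s})$. Hence $\cN_{\ell s}+\cP_{\ell s}=\cU_{\ell s}$, and
\begin{equation}\label{eq:kappa}
\kappa_{\ell s}=a_{\ell s}+e_{\ell s}.
\end{equation}
If all $\kappa_{\ell s}=0$, then $\what P=P$ and $P$ is concise.

The integers take finitely many values. Fix them, with some $\kappa_{\ell s}>0$. It suffices to show that the semialgebraic set of tensors $B$ having a solution with these values has real dimension less than $\beta N$. We call $(\cP_{\ell s},\what\cP_{\ell s},\cN_{\ell s},\cG_{\ell s})_{\ell,s}$ the {\em configuration\/} of the solution. All parameter counts below are real dimensions divided by $\beta$.

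{\em Step 2: counting configurations.}
The subspaces $\cP_{\ell s}$ take $d$ parameters. Choosing $\cU_{\ell s}\supseteq\cP_{\ell s}$ and then $\what\cP_{\ell s}\subseteq\cU_{\ell s}$ takes at most
$e_{\ell s}(n_\ell-k_{\ell s}-e_{\ell s})+e_{\ell s}k_{\ell s}\le e_{\ell s}n_\ell$.
Choosing $\cN_{\ell s}\subseteq\cU_{\ell s}$ takes at most $\kappa_{\ell s}(k_{\ell s}+e_{\ell s}-\kappa_{\ell s})\le\kappa_{\ell s}k_{\ell s}$, and choosing $\cG_{\ell s}\subseteq\cP_{\ell s}$ takes at most $\delta_{\ell s}k_{\ell s}$. The total is at most
\begin{equation}\label{eq:count-1}
d+\sum_{\ell,s}\big[e_{\ell s}n_\ell+(\kappa_{\ell s}+\delta_{\ell s})k_{\ell s}\big].
\end{equation}

Now fix a configuration, together with bases $P$ and $\what P$ for it. Equation \eqref{eq:stall-1} does not depend on the bases, and \eqref{eq:stall-2} will not be used again. Put $\cB_s=\bigotimes_\ell\cU_{\ell s}$. Since $\cU_{ms}=\cP_{ms}$, the spaces $\cB_1,\ldots,\cB_t$ are mutually orthogonal. Let $\cB$ be their sum, and write $B=B'+B''$ with $B'\in\cB$ and $B''\in\cB^\perp$.

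{\em Step 3: conditions on $B'$.}
Let
$$
\alpha_s=\max_\ell\frac{\kappa_{\ell s}}{k_{\ell s}},\qquad
\gamma_s=\max_\ell\frac{\delta_{\ell s}}{k_{\ell s}}\le1,\qquad
\mu_s=\max\{\alpha_s,\ \gamma_s-(m-1)\alpha_s\}.
$$
For every $\ell$, the tensor $B'$ is orthogonal to the subspaces $\cN_{\ell s}\otimes_\ell\cY_{\ell s}$ and $\cG_{\ell s}\otimes_\ell\cY^0_{\ell s}$ of $\cB_s$. Their dimensions are
$$
K_s\frac{\kappa_{\ell s}}{k_{\ell s}}\qquad\mbox{and}\qquad
K_s\frac{\delta_{\ell s}}{k_{\ell s}}\prod_{i\ne\ell}\Big(1-\frac{e_{is}}{k_{is}}\Big)
\ge K_s\Big(\frac{\delta_{\ell s}}{k_{\ell s}}-(m-1)\alpha_s\Big),
$$
where we used $0\le e_{is}/k_{is}\le\min\{1,\alpha_s\}$. For each $s$ take the largest of these $2m$ subspaces. As the $\cB_s$ are mutually orthogonal, $B'$ lies in a subspace of $\cB$ of codimension at least
\begin{equation}\label{eq:count-2}
\sum_s\mu_sK_s.
\end{equation}
We also record that $\alpha_s\le\mu_s$ and $\gamma_s\le m\mu_s$, so that
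\begin{equation}\label{eq:mu}
\kappa_{\ell s}\le\mu_sk_{\ell s},\qquad\delta_{\ell s}\le m\mu_sk_{\ell s}.
\end{equation}

{\em Step 4: conditions on $B''$.}
Fix a $B'$ that occurs for the configuration. It determines all $T_{\ell s}$, because $\cP_{\ell s}\otimes_\ell\cY_{\ell s}\subseteq\cB_s$. Hence \eqref{eq:stall-1} is a system of real-affine equations in $B''$. We bound its rank from below. Let
$$
\cE_\ell=\Big(\sum_s\cU_{\ell s}\Big)^\perp,\qquad
\cX_{\ell s}=\Big(\bigoplus_{s'<s}\cP_{\ell s'}\Big)\cap\what\cP_{\ell s}^{\,\perp},
$$
and consider perturbations $\xi\otimes_\ell y$ of two kinds:
\begin{equation}\label{eq:kinds}
\mbox{(I)}\ \ \xi\in\cE_\ell,\ y\in\cY_{\ell s};\qquad\quad
\mbox{(II)}\ \ \xi\in\cX_{\ell s},\ y\in\cY^0_{\ell s}.
\end{equation}
Each is orthogonal to every $\cB_{s'}$, and to $\bbF^{n_{\ell'}}\otimes_{\ell'}\cY_{\ell's'}$ for all $(\ell',s')\ne(\ell,s)$. For kind (I), this follows from $\xi\perp\cU_{\ell s'}$ for all $s'$, together with $\cY_{\ell s}\perp\cY_{\ell s'}$ for $s'\ne s$. For kind (II) and $s'=s$, it follows from $\xi\perp\cU_{\ell s}$. For kind (II) and $s'\ne s$, take a mode $i\notin\{\ell,\ell'\}$ and use $\cP_{is}\cap\what\cP_{is}\perp\cU_{is'}$.

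Such a perturbation thus lies in $\cB^\perp$, and by \eqref{eq:Y} the only matrix $C_{\ell's'}$ it changes is $C_{\ell s}$. If $\zeta$ is the coordinate vector of $y$ in $\cY_{\ell s}$, it adds $\xi\zeta^{\T}$ to $C_{\ell s}$. So it adds $\xi z^{\HH}$ to the $s$th block of $\scrH_\ell$, where $z=T_{\ell s}\bar\zeta$.

For any $w$, the number $w^{\HH}z$ is the inner product of $B$ with $(P_{\ell s}w)\otimes_\ell y$. Therefore $z$ ranges over a space of dimension $k_{\ell s}-a_{\ell s}$ for kind (I), and $k_{\ell s}-\delta_{\ell s}$ for kind (II). Since $\cE_\ell\perp\cX_{\ell s}$, sums of the perturbations \eqref{eq:kinds} produce a space of increments $(Z_1,\ldots,Z_m)$ of $(\scrH_1,\ldots,\scrH_m)$ of dimension
$$
\rho=\sum_{\ell,s}\big[(k_{\ell s}-a_{\ell s})\dim\cE_\ell+(k_{\ell s}-\delta_{\ell s})\dim\cX_{\ell s}\big].
$$
The corresponding increment of $\scrR_\ell$ is $Z_\ell-P_\ell\sym(P_\ell^{\HH}Z_\ell)$. If it vanishes, then $P_\ell^{\HH}Z_\ell$ is Hermitian. By construction $P_\ell^{\HH}Z_\ell$ is strictly block upper triangular, so it is $0$, and then $Z_\ell=0$. The real rank of the system \eqref{eq:stall-1} is consequently at least $\beta\rho$.

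To estimate $\rho$, note that
$$
n_\ell-k_\ell-\sum_se_{\ell s}\le\dim\cE_\ell\le n_\ell-k_\ell,\qquad
\sum_{s'<s}k_{\ell s'}-e_{\ell s}\le\dim\cX_{\ell s}\le k_\ell-k_{\ell s}.
$$
The lower bound for $\cX_{\ell s}$ holds because a vector orthogonal to $\cP_{\ell s}$ needs only $e_{\ell s}$ more conditions to be orthogonal to $\cU_{\ell s}$. With \eqref{eq:d}, we obtain
\begin{equation}\label{eq:count-3}
\rho\ge d-\sum_{\ell,s}\big[e_{\ell s}(k_\ell+k_{\ell s})+a_{\ell s}(n_\ell-k_\ell)+\delta_{\ell s}(k_\ell-k_{\ell s})\big].
\end{equation}

{\em Step 5: the total.}
Add $N$ to \eqref{eq:count-1}, and subtract \eqref{eq:count-2} and the bound \eqref{eq:count-3}. The terms $d$ cancel. By \eqref{eq:kappa} and then \eqref{eq:mu}, the number of parameters for $B$ is at most
\begin{multline*}
N-\sum_s\mu_sK_s+\sum_{\ell,s}\big[\kappa_{\ell s}(n_\ell+3k_\ell)+\delta_{\ell s}k_\ell\big]\\
\le N-\sum_s\mu_s\Big(K_s-\sum_\ell k_{\ell s}\big[n_\ell+(m+3)k_\ell\big]\Big).
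\end{multline*}
All $\mu_s\ge0$ and at least one is positive, so this is less than $N$ by \eqref{eq:large}.
\end{proof}

\section{Convergence Analysis}\label{sec:cvg}
For a run $\{P^{(j)}\}_{j=0}^\infty$, write
$$
f_j=f(P^{(j)}),\qquad\eta_j=f_{j+1}-f_j,\qquad
\omega_j=\max\big\{\|P^{(j+1)}-P^{(j)}\|_{\F},\ \|\scrR(P^{(j)})\|_{\F}\big\}.
$$

\subsection{Convergence Analysis for Large Blocks}
We first describe sweeps near a regular KKT point. This step does not require \eqref{eq:large}.

\begin{lemma}\label{lm:local}
Let $P_*$ be a regular KKT point. There are $c\in(0,1)$ and an open neighborhood of $[P_*]$ such that every $P$ with $[P]$ in this neighborhood starts exactly one sweep $(P,\what P)$. The map $P\mapsto\what P$ is smooth there, it fixes $P_*$, and
\begin{equation}\label{eq:local}
f(\what P)-f(P)\ge c\,\max\big\{\|\what P-P\|_{\F}^2,\ \|\scrR(P)\|_{\F}^2,\ |f(P)-f(P_*)|\big\}.
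\end{equation}
\end{lemma}

\begin{proof}
By invariance under changes of bases, it suffices to consider $P$ near $P_*$. Each $\scrH_\ell(P_*)$ has full rank and has $P_{*\ell}$ as its polar factor. By continuity and induction on $\ell$, the sweep from $P$ is unique and smooth in $P$, and in $\scrH_\ell(P^{[\ell]})=\what P_\ell\Lambda_\ell$ the eigenvalues of $\Lambda_\ell$ are bounded away from $0$. Summing \eqref{eq:gain} over $\ell$ gives the first bound in \eqref{eq:local}.

By \eqref{eq:res-min}, $\|\scrR_\ell(P^{[\ell]})\|_{\F}\le\|(\what P_\ell-P_\ell)\Lambda_\ell\|_{\F}$. Since $\scrR_\ell$ is Lipschitz on $\bbM$, we get $\|\scrR(P)\|_{\F}=O(\|\what P-P\|_{\F})$, and hence the second bound.

Finally, let $v$ be the coordinate vector of $[P]$ in a chart centered at $[P_*]$. The Hessian is nonsingular, so
\begin{equation}\label{eq:eb}
\|v\|_2=O(\|\scrR(P)\|_{\F}).
\end{equation}
Together with $|f(P)-f(P_*)|=O(\|v\|_2^2)$, this gives the third bound.
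\end{proof}

\begin{theorem}\label{thm:main}
Let $m\ge3$, and let the block sizes satisfy \eqref{eq:large}. For almost every $B\in\bbF^{n_1\times\cdots\times n_m}$ there are constants $q\in(0,1)$ and $\Gamma>0$, depending only on $B$ and the block sizes, with the following properties.
\begin{enumerate}[{\rm (a)}]
\item Every run of Algorithm~\ref{alg} converges to a regular KKT point $P_*$. In particular, \eqref{eq:rank} holds for $1\le\ell\le m$. Only finitely many $[P_*]$ occur.
\item For every run, as $j\to\infty$,
$$
\|P^{(j)}-P_*\|_{\F}=O(q^j),\qquad f(P_*)-f_j=O(q^{2j}).
$$
\item For every run and every $0<\epsilon\le1/2$,
$$
\sum_{j=0}^\infty\omega_j\le\Gamma,\qquad\#\{j:\omega_j>\epsilon\}\le\Gamma\log(1/\epsilon).
$$
\item Suppose also that $\bbF=\bbC$, or that $k_\ell<n_\ell$ for all $\ell$. For almost every $P^{(0)}\in\bbM$ the run is unique, and $[P_*]$ is a strict local maximizer of $f$ on $\bbG$. In particular, $P_*$ is a local maximizer of \eqref{eq:ptbd}.
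\end{enumerate}
\end{theorem}

\begin{proof}
Let $B$ satisfy the conclusions of Lemmas~\ref{lm:generic} and~\ref{lm:key}, and let $(P,\what P)$ be a sweep with zero gain. By Lemma~\ref{lm:gain}, \eqref{eq:stall} holds and $\scrH_\ell(P^{[\ell]})=P_\ell\Lambda_\ell$ with $\Lambda_\ell\succeq0$. Replacing $\what P_m$ by $P_m$ changes no $P^{[\ell]}$ and preserves \eqref{eq:stall}. Lemma~\ref{lm:key} then shows that all $P^{[\ell]}=P$ and that $P$ is concise. So $P$ is a KKT point, and it is regular by Lemma~\ref{lm:generic}.

Conversely, a regular KKT point starts a sweep with zero gain. The regular KKT points are thus exactly the starting points of such sweeps. They form a compact set, which contains the global maximizers. Its image in $\bbG$ consists of nondegenerate, hence isolated, critical points, and is therefore finite. Let $\bbW$ be the finite nonempty set of values of $f$ at these points.

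Apply Lemma~\ref{lm:local} at each of them. The sweeps with $[P]$ outside the resulting neighborhoods form a compact set on which the gain is positive. Hence there is $c\in(0,1)$ such that, for every run and every $j$,
\begin{equation}\label{eq:global}
\eta_j\ge c\,\max\{\omega_j^2,\ \dist(f_j,\bbW)\}.
\end{equation}

We now prove items (a) and (b). The values $f_j$ increase to a limit $f_\infty\le\|B\|_{\F}^2$, and $f_\infty\in\bbW$ by \eqref{eq:global}. For large $j$ we have $\dist(f_j,\bbW)=f_\infty-f_j$, so
$$
f_\infty-f_{j+1}\le(1-c)(f_\infty-f_j).
$$
With $q=\sqrt{1-c}$, this gives $f_\infty-f_j=O(q^{2j})$ and $\omega_j\le\sqrt{\eta_j/c}=O(q^j)$. The run therefore converges to some $P_*$ at the stated rate. As a limit of sweeps, $(P_*,P_*)$ is a sweep. Its gain is zero, so $P_*$ is regular.

For item (c), fix $\theta>0$ and consider the indices $j$ with $\theta<\eta_j\le2\theta$. Their values $f_j$ are more than $\theta$ apart, and by \eqref{eq:global} they lie within $2\theta/c$ of $\bbW$. There are thus at most $\nu=|\bbW|(4/c+1)$ such indices, whatever $\theta$ is. Taking $\theta=2^{-i-1}\|B\|_{\F}^2$ for $i=0,1,\ldots$ covers all positive gains. Hence
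$$
\sum_j\omega_j\le\frac{\nu\|B\|_{\F}}{\sqrt c}\sum_{i=0}^\infty2^{-i/2},\qquad
\#\{j:\eta_j>c\epsilon^2\}\le\nu\max\Big\{0,\Big\lceil\log_2\frac{\|B\|_{\F}^2}{c\epsilon^2}\Big\rceil\Big\}.
$$
Since $\omega_j>\epsilon$ implies $\eta_j>c\epsilon^2$, item (c) follows.

We turn to item (d). Let $\bbO_\ell$ be the open set of $P\in\bbM$ at which $\scrH_\ell(P)$ has full rank and the update of the $\ell$th factor, as a map on $\bbM$, has a nonsingular differential. This differential is block triangular, and its diagonal blocks are identities and the differential in Lemma~\ref{lm:diffeo}. For fixed $P$ and $\ell$, the linear map $B\mapsto(C_{\ell1},\ldots,C_{\ell t})$ is onto by \eqref{eq:Y}, and $C_{\ell s}$ has more than $n_\ell$ columns by \eqref{eq:large}. By Lemma~\ref{lm:diffeo} and Fubini's theorem, every $\bbO_\ell$ has full measure for almost every $B$. Assume this of $B$ as well.

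Preimages of null sets under a local diffeomorphism are null. By induction on the updates, for almost every $P^{(0)}$ each update in mode $\ell$ is made at a point of $\bbO_\ell$, so the run is unique. For the same reason, given a null subset of $\bbM$, the run from almost every $P^{(0)}$ never enters it.

Let $P_*$ be a regular KKT point at which the Hessian is not negative definite. In a chart centered at $[P_*]$, write $f=f(P_*)+h(v)+O(\|v\|_2^3)$ with a quadratic form $h$. As $h$ is nondegenerate, $h(u)>0$ for some $u$. The sweep induces a smooth map $\Psi$ near $0$ with $\Psi(0)=0$. Let $J$ be its differential at $0$. Comparing second-order terms in \eqref{eq:local} and using \eqref{eq:eb}, we find $c_1>0$ such that
$$
h(Jv)-h(v)\ge c_1\|v\|_2^2\quad\mbox{for all $v$}.
$$
For $v,w$ in a small ball about $0$, we have $\Psi(v)-\Psi(w)=(J+E)(v-w)$ with $\|E\|_2$ uniformly small. If the ball is small enough, then
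$$
h(\Psi(v)-\Psi(w))\ge h(v-w).
$$
Let $\Sigma$ be the Borel set of points whose $\Psi$-orbits stay in this ball and tend to $0$. Iterating the last inequality gives $h(v-w)\le0$ for all $v,w\in\Sigma$. So $\Sigma$ meets each line parallel to $u$ at most once, and it is null by Fubini's theorem. Its preimage in $\bbM$ is null too.

Any run with $[P^{(j)}]\to[P_*]$ enters this preimage. There are finitely many such $[P_*]$, so almost every initial point leads to a limit with a negative definite Hessian. This proves item (d).
\end{proof}

\subsection{Convergence Analysis for Small Blocks}
Without \eqref{eq:large}, the rank condition still suffices for a generic tensor.

\begin{theorem}\label{thm:any}
Let $m\ge3$, and let the block sizes be arbitrary. For almost every $B$, if a run has an accumulation point $P_*$ that satisfies \eqref{eq:rank} for $1\le\ell\le m$, then $P_*$ is a regular KKT point and the run converges to it R-linearly.
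\end{theorem}

\begin{proof}
Let $B$ be as in Lemma~\ref{lm:generic}. By compactness, $P_*$ starts a sweep with zero gain. By \eqref{eq:rank}, \eqref{eq:gain}, and induction on $\ell$, this sweep does not move, and $P_*$ is a KKT point with all $\Lambda_\ell\succ0$. The diagonal blocks of $\Lambda_\ell$ are $T_{\ell s}T_{\ell s}^{\HH}$, so $P_*$ is concise and hence regular.

Take a ball about $P_*$ on which \eqref{eq:local} holds. While the run is in this ball, $f(P_*)-f_j\ge0$ contracts by the factor $1-c$, and $c\,\omega_j^2\le f(P_*)-f_j$. Starting from an index $j_0$, the steps taken before the run leaves the ball have total length at most
$$
\frac{\sqrt{(f(P_*)-f_{j_0})/c}}{1-\sqrt{1-c}}.
$$
If $P^{(j_0)}$ is close enough to $P_*$, the run therefore never leaves, and its steps are bounded by a geometric sequence.
\end{proof}

The rank condition itself cannot be dropped for small blocks. To locate the threshold we use the following result of Derksen, Makam, and Zuiddam, together with the differential argument by which they apply it to the generic subrank.

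\begin{lemma}[{\cite[Theorem~1.8]{dmz}}]\label{lm:dmz}
For $m\ge3$ there are subspaces $\cX_1,\ldots,\cX_m$ of $(\bbC^m)^{\otimes(m-1)}$, each of dimension $m^{m-2}$, such that $\sum_\ell\bbC^m\otimes_\ell\cX_\ell=(\bbC^m)^{\otimes m}$.
\end{lemma}

\begin{theorem}\label{thm:sharp}
Let $m\ge3$, and suppose that some block $s$ satisfies one of the following conditions:
\begin{enumerate}[{\rm (a)}]
\item $K_s\le k_{\ell s}(n_\ell-k_\ell)$ for some $\ell$;
\item $\bbF=\bbC$, $k_{1s}=\cdots=k_{ms}=b$ is a multiple of $m$, and $b^{m-1}\le m(n_\ell-k_\ell)$ for all $\ell$.
\end{enumerate}
Then every $B$ has a divergent run whose accumulation points violate \eqref{eq:rank} for every $\ell$.
\end{theorem}

\begin{proof}
Choose the factors of the other blocks, if any, to be a global maximizer of the problem with block $s$ deleted. We claim that they can be completed to some $P\in\bbM$ whose $s$th diagonal block is zero. In mode $\ell$, the columns of $P_{\ell s}$ must be chosen from a space of dimension $n_\ell-k_\ell+k_{\ell s}$.

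In case (a), choose $P_{is}$ arbitrarily for $i\ne\ell$. The matrix $C_{\ell s}$ has at most $n_\ell-k_\ell$ columns, so $P_{\ell s}$ can be chosen orthogonal to all of them.

In case (b), let $p=b^{m-1}/m$. It suffices to show that every $A\in(\bbC^{b+p})^{\otimes m}$, viewed as a multilinear form, vanishes on a product of $b$-dimensional subspaces. Tensor the subspaces in Lemma~\ref{lm:dmz} with $(\bbC^{b/m})^{\otimes(m-1)}$. This gives $p$-dimensional subspaces $\cX_\ell'$ with $\sum_\ell\bbC^b\otimes_\ell\cX_\ell'=(\bbC^b)^{\otimes m}$.

Let $A_0$ have a zero leading $b\times\cdots\times b$ subtensor. For each $\ell$, let its $p$ slices with $\ell$th index greater than $b$, and all other indices at most $b$, form a basis of $\cX_\ell'$. For $A=A_0$, the map
$$
(W_1,\ldots,W_m)\mapsto A\times_1[I_b,W_1]\cdots\times_m[I_b,W_m],\qquad W_\ell\in\bbC^{b\times p},
$$
vanishes at $0$ and has a surjective differential there. By the implicit function theorem, it has a zero for every $A$ near $A_0$. The set of $A$ with the required property is Zariski closed, because Grassmannians are projective varieties. It has an interior point, so it is the whole space. This proves the claim.

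At such a $P$, the $s$th block of every $\scrH_\ell$ is zero, and the other blocks do not depend on $P_{1s},\ldots,P_{ms}$. Lemma~\ref{lm:gain}, applied at the maximizer, gives $\scrH_\ell=P_\ell\Lambda_\ell$, where $\Lambda_\ell\succeq0$ has zero $s$th block row and column. All of this remains true when $P_{1s}$ is replaced by $-P_{1s}$. Changing the sign of $P_{1s}$ in every iteration, and nothing else, is therefore a run with the stated properties.
\end{proof}

Let all $n_\ell=n$ and all $k_{\ell s}=b$. Fix $m$, $t$, and $\epsilon>0$, and let $n$ be large. Theorem~\ref{thm:main} applies if $b\ge(1+\epsilon)(mn)^{1/(m-1)}$. If $b\le(1-\epsilon)(mn)^{1/(m-1)}$ and $m$ divides $b$, its item (a) fails for every complex tensor. In this sense the leading term of \eqref{eq:large} is sharp, including its constant.

\subsection*{Discussion}
Under \eqref{eq:large} and for almost every $B$, Theorem~\ref{thm:main}(a) shows that the hypotheses of \cite[Theorem~4.1(c,d)]{lwy} always hold. Item (c) strengthens \cite[Theorem~4.1(e)]{lwy}, because $\omega_j$ bounds the Frobenius norm of the sines of the canonical angles between $\cR(P_\ell^{(j)})$ and $\cR(P_\ell^{(j+1)})$. It also bounds the KKT residual at the iterate itself, with all modes evaluated at the same point. Items (b) and (d) have no counterpart there. On the other hand, the theorem in \cite{lwy} applies to every tensor, and our constants $q$ and $\Gamma$ come from compactness and are not explicit.

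The closest general analysis is that of Li and Zhang \cite{lizh}, who study alternating polar iterations for block multiconvex objectives. They obtain convergence from the {\L}ojasiewicz inequality, either by assuming that the relevant singular values stay away from $0$ or by adding a shift. Their linear rate assumes a Morse--Bott condition at the limit. Theorem~\ref{thm:any} is a result of that kind, with nondegeneracy supplied by Lemma~\ref{lm:generic}.

For scalar blocks, Chen and Saad \cite{chsa} proved stationarity of accumulation points under a full-rank assumption. Yang \cite{yang} and Hu and Ye \cite{huye} obtained unconditional convergence by modifying the iteration with proximal terms, and in \cite{huye} also with truncation. Hu and Ye \cite{huye,huye2} proved that their modified iterations converge R-linearly for generic tensors, and their use of generic nondegeneracy and incidence varieties is the model for Lemma~\ref{lm:generic}. In those works the modification guarantees that accumulation points are KKT points. The new ingredient here is Lemma~\ref{lm:key}, which obtains this for the unmodified iteration by a count that involves several points at once.

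For the Tucker decomposition, Xu \cite{xu} and Li, Wang, and Yang \cite{lwy2} proved convergence results under spectral gap or rank conditions at an accumulation point. The proof of Theorem~\ref{thm:main}(d) follows the saddle avoidance scheme of Lee et al.\ \cite{lee}. Kileel and Pereira \cite{kipe} proved a result of this type for a shifted power method on the sphere. Lemma~\ref{lm:diffeo} provides the nonsingularity that the scheme requires, without a shift or a step size.

\subsection*{Possible Extension}
Condition \eqref{eq:large} and the notion of a regular KKT point do not depend on the order of the modes. Applying our argument to each of the $m!$ orders gives \eqref{eq:global} with one constant for all of them. Items (a)--(c) of Theorem~\ref{thm:main} thus remain true if the order changes arbitrarily from one sweep to the next.

The runs in Theorem~\ref{thm:sharp} use a special initial point and a special choice among polar factors, and the block-diagonal approximation of $B$ is constant along them. They do not exclude two weaker statements for small blocks and generic $B$: convergence of the factors from almost every initial point, and convergence of the approximation from every initial point. We do not prove either statement here.

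\section{Conclusion}\label{sec:concl}
For $m\ge3$ and block sizes satisfying \eqref{eq:large}, the alternating NPDo iteration for {\sc ptbd} converges R-linearly to a regular KKT point, for almost every tensor and from every initial point. No rank or isolatedness hypothesis is needed, and the iteration is unchanged. In the complex case, or when no factor is square, almost every initial point leads to a local maximizer. For a fixed number of equal cubical blocks in a complex cubical tensor, with block size divisible by $m$, the size condition is asymptotically sharp for the convergence of all runs.

\end{document}
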